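# How Deep Can Binary Expansion Testing Go? The Price of Unknown Margins and Unknown Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary expansion testing (BET) looks for dependence in the binary digits of two probability integral transforms. In practice the digits are computed from ranks, and in DeepBET from ranks of regression residuals. This paper determines the cost of each substitution.

With known margins, a binary interaction of depth at most $d$ and strength $\theta$ can be detected from order $d/\theta^2$ observations. We prove that with unknown margins the number is of order $d/\theta^2+2^d/\theta$. The exponential term applies to every test, even when the alternative copula is completely specified. A new rank test attains the bound. It follows that rank tests of independence are uniformly asymptotically efficient over $s$-Hölder copula densities if and only if $s>1$.

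For conditional independence under hierarchical interaction models with normal margins, we also find the detection exponent at every depth proportional to $\log n$. Root-$n$ detection is possible below depth $\frac{p}{2p+d_*}\log_2 n$, however slow the regression rate, and impossible above it.

## 1 Introduction

Conditional independence is often tested through regression errors. In the additive noise model

$$X=h(Z)+\epsilon,\qquad Y=g(Z)+\nu,\qquad (\epsilon,\nu)\perp\!\!\!\perp Z,$$

deciding whether $X\perp\!\!\!\perp Y\mid Z$ amounts to testing

$$H_0:\epsilon\perp\!\!\!\perp\nu\quad\text{versus}\quad H_1:\epsilon\not\perp\!\!\!\perp\nu .$$

Let $F$ and $G$ be the distribution functions of the errors. BET [Zhang, 2019] examines products of the binary digits of $F(\epsilon)$ and $G(\nu)$. DeepBET [Yang et al., 2025] estimates these digits, using neural networks for $h,g$ and empirical distribution functions for $F,G$. Its authors argue that the null distribution is unaffected when the depth is $o\{\log_2 n^{p/(2p+d_*)}\}$, where $p$ is the smoothness and $d_*$ the order of the regression model. Consistency against all forms of dependence requires the depth to grow. We ask how much of the dependence carried by deep digits any procedure can detect.

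Earlier work falls into three groups.

*Classical rank theory* shows that unknown margins cost nothing against local alternatives in a fixed direction (e.g., [Hájek and Šidák, 1967, Genest and Verret, 2005]). It does not cover directions that become finer as $n$ grows.

*Minimax theory* treats large composite alternatives. With known margins, an unspecified $m\times m$ table at distance $\theta$ from uniformity requires order $m/\theta^2$ observations [Paninski, 2008]. This is the benchmark used in [Zhang, 2019]. For smoothness classes, see [Berrett et al., 2021]. The closest precedent we know for a cost of unknown margins is [Diakonikolas et al., 2015], where a two-sample problem is shown to be polynomially harder than its one-sample version. There too the alternative ranges over a large class.

*Residual-based inference* usually requires the product of the two regression errors to be $o(n^{-1/2})$ [Shah and Peters, 2020]. See [Tang et al., 2026] for efficiency under Gaussian errors, and [Mackey et al., 2018, Jin et al., 2025] for weaker rate conditions under non-Gaussian errors. These results concern moments and do not address depth.

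Our results have three parts. First, we bound the information in the ranks for every weak dependence that oscillates at scale $1/m$ (Theorem 1). We match this bound with a test that searches over alignments of the ranks with the true quantiles (Theorem 2). To our knowledge, this gives the first sharp rate for the loss caused by ranking against a single specified copula. Second, we find the exact smoothness at which the classical efficiency of rank tests breaks down (Theorem 3). Third, the same method gives the cost of unknown regressions (Theorem 4).

Section 2 presents the procedure and the main theorems. Section 3 treats smooth copulas and confounding. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 An aligned BET procedure

In this section $h$ and $g$ are known, so we observe i.i.d. pairs $(\epsilon_i,\nu_i)$, $i=1,\dots,n$. The margins $F,G$ are continuous and otherwise unknown. Put $U_i=F(\epsilon_i)$ and $V_i=G(\nu_i)$, and write their joint density, the copula density, as $c=1+\Delta$. Tests may be randomized. A *rank test* depends on the data only through the two rank vectors.

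For a set $\mathcal C$ of copula densities, let $N(\mathcal C)$ be the smallest $n$ at which some test of $H_0$ against $c\in\mathcal C$ has both error probabilities at most $1/3$ for all continuous margins. The test need not be a rank test. Define $N_0(\mathcal C)$ in the same way when the margins are known.

### 2.1 Binary expansion statistics and the information in ranks

Let $A^{(k)}(u)\in\{-1,1\}$ encode the $k$-th binary digit of $u$. For a nonzero binary vector $\mathbf a$, put $A^{\mathbf a}=\prod_k\{A^{(k)}\}^{a_k}$. The *depth* of $\mathbf a$ is the largest $k$ with $a_k=1$. The BET statistic $\sum_iA^{\mathbf a}(U_i)A^{\mathbf b}(V_i)$ is the most powerful statistic against

$$c_{\mathbf{ab},\theta}(u,v)=1+\theta A^{\mathbf a}(u)A^{\mathbf b}(v).$$

Divide $(0,1]$ into the $m$ cells $((k-1)/m,k/m]$. A function of two variables is *$m$-balanced* if its integral over any cell in either variable vanishes, for every value of the other variable. One example is $\sin(2\pi mu)\sin(2\pi mv)$. Any linear combination of interactions whose two depths are both at least $d$ is $2^{d-1}$-balanced.

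**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Delta$ be $m$-balanced with $|\Delta|\le\theta$, where $\theta>0$, and suppose that*

$$\tau:=\theta^2\min\{n,\ 1+n^2/m^2\}\le c_0 .$$

*Then the $\chi^2$ divergence of the law of the ranks under $1+\Delta$ from their null law is at most $C_0\tau$. Moreover, any test that has level $\alpha$ for all continuous margins has power at most $\alpha+\sqrt{C_0\tau}$ against $1+\Delta$ for some continuous margins.*

The first entry of the minimum corresponds to known margins. The second takes over when $m$ exceeds $\sqrt n$.

The reason is that the order statistics drift away from an equally spaced grid like a Brownian bridge divided by $\sqrt n$. Over a stretch of length $n/m^2$, the drift amounts to one cell. Each margin therefore hides about $m^2/n$ unknown phases. The total signal $n\theta^2$ must pay for them, which requires $n\gtrsim m/\theta$.

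### 2.2 Aligning the ranks

This explanation suggests searching over the phases. Let $\Delta_m$ be the average of $\Delta$ over each square of the $m\times m$ grid. We say that $c$ is *resolved at $m$* if $\|\Delta-\Delta_m\|_1\le\|\Delta\|_1/4$. Every copula density is resolved at all sufficiently large $m$.

**Algorithm 1** Aligned BET

**Input:** the data, a finite set $\mathcal C$ of copula densities, a grid size $m$, a level $\alpha\in(0,1)$.

1. Put $n_1=\lfloor n/3\rfloor$, $\eta=\alpha/1000$, $J=\lceil m^2/(\eta^3n_1)\rceil$ and $b=\sqrt{n_1/J}$. Let $\mathcal D_1$ contain $n_1$ indices, and let $\mathcal D_2$ contain $n_1$ disjoint pairs of other indices.
2. Let $\mathcal W$ consist of the functions $w$ on $[0,1]$ that interpolate linearly the values $w(j/J)=bz_j$. Here $0=z_0\le\dots\le z_J$ are integers with $\sum_{j}|z_j-z_{j-1}-\lfloor b\rfloor|\le J/\eta$.
3. Put $R(x)=\#\{i\in\mathcal D_1:\epsilon_i\le x\}$. For $w\in\mathcal W$, give $x$ the cell label $1+\#\{1\le k<m:w(k/m)<R(x)\}$. Label $y$ likewise, using the $\nu_i$ and a function $w'\in\mathcal W$.
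4. For $c=1+\Delta\in\mathcal C$, let $\psi(x,y)$ be the sign of $\Delta_m$ on the square with these two labels. Compute
$$S(c,w,w')=\frac1{2n_1}\sum_{(i,j)\in\mathcal D_2}\{\psi(\epsilon_i,\nu_i)+\psi(\epsilon_j,\nu_j)-\psi(\epsilon_i,\nu_j)-\psi(\epsilon_j,\nu_i)\}.$$
5. Reject if $\max_{c,w,w'}S(c,w,w')>t_n:=\{8\log(|\mathcal C||\mathcal W|^2/\alpha)/n_1\}^{1/2}$.

When $\mathcal C$ consists of binary interactions, each $S$ is a centered BET statistic computed from realigned digits.

**Theorem 2.** *Algorithm 1 is a rank test of level $\alpha$ for every $n\ge3$. Suppose that each $1+\Delta\in\mathcal C$ is resolved at $m$ and has $\|\Delta\|_1\ge\theta$. Then the power is at least $1-\alpha$ throughout $\mathcal C$ whenever*

$$n\ge C_\alpha\Big\{\frac{\log(2|\mathcal C|)}{\theta^2}+\frac m\theta\Big\},$$

*where $C_\alpha$ depends only on $\alpha$.*

The two theorems match without logarithmic factors.

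**Corollary 1.** *The following hold up to absolute constants, for all $d\ge1$ and all $\theta$ below an absolute constant.*

*(a) For every $\mathbf a$ and $\mathbf b$ of depth $d$,*

$$N_0(\{c_{\mathbf{ab},\theta}\})\asymp\frac1{\theta^2},\qquad N(\{c_{\mathbf{ab},\theta}\})\asymp\frac1{\theta^2}+\frac{2^d}\theta .$$

*(b) If $\mathcal C$ consists of all $c_{\mathbf{ab},\theta}$ with both depths at most $d$, then*

$$N_0(\mathcal C)\asymp\frac d{\theta^2},\qquad N(\mathcal C)\asymp\frac d{\theta^2}+\frac{2^d}\theta .$$

The detection boundary for a search to depth $d$ is therefore $\theta\asymp\sqrt{d/n}+2^d/n$. Up to depth $\frac12\log_2n$, unknown margins do not change the rate. Shortly beyond it, each further digit doubles the required signal. At fixed strength, the sample size is linear in the depth with known margins and exponential without them.

## 3 Two applications

### 3.1 Smooth copulas

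The loss is not caused by the jumps of the binary digits. Let $\mathcal C_s$ be the set of copula densities $1+\Delta$ for which $\Delta$ has Hölder norm of order $s$ at most one. The case $s=1$ means the Lipschitz norm.

Fix $\alpha\in(0,1)$. Let $\beta_n^{0}(c)$ be the power of the most powerful level-$\alpha$ test against $c$ when the margins are known. Let $\beta_n^{\rm rank}(c)$ be the power of the most powerful level-$\alpha$ rank test.

**Theorem 3.** *Let $s>0$.*

*(a) As $\theta\to0$,*

$$\sup\{N(\{c\}):c\in\mathcal C_s,\ \|c-1\|_1\ge\theta\}\asymp\theta^{-2}+\theta^{-1-1/s}.$$

*(b) The gap $\sup_{c\in\mathcal C_s}\{\beta^0_n(c)-\beta_n^{\rm rank}(c)\}$ tends to zero if and only if $s>1$. For $s<1$ it tends to $1-\alpha$.*

The classical principle that ranks lose nothing near independence thus holds uniformly exactly when the copula densities have more than one derivative. Below that smoothness, the worst-case detection rate for a specified copula is $n^{-s/(s+1)}$ instead of $n^{-1/2}$.

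### 3.2 Confounded errors

To isolate the cost of the regressions, we now take both error margins to be standard normal and let $h,g$ be unknown. We observe $n$ i.i.d. copies of $(X,Y,Z)$, where $Z$ has an arbitrary unknown law on $[0,1]^{d_Z}$ and $d_Z\ge2d_*$ is fixed. Put $\gamma=d_*/p$. The functions $h,g$ belong to a known class $\mathcal H$ satisfying two conditions.

(C1) $\mathcal H$ is uniformly bounded. For $0<a\le1$ it has a sup-norm $a$-net of log-cardinality at most $Ca^{-\gamma}$.

(C2) $\mathcal H$ contains every function of the first $d_*$ coordinates whose $p$-Hölder norm is below some fixed positive constant. The same holds for the next $d_*$ coordinates.

These conditions cover the $(p,C)$-smooth generalized hierarchical interaction models of order $d_*$ used in [Bauer and Kohler, 2019, Yang et al., 2025], with Lipschitz outer functions and fixed bounds on all constants. For (C1), cover each of the boundedly many component functions and index vectors separately.

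**Theorem 4.** *Assume (C1) and (C2). Let $\mathbf a,\mathbf b$ have depth $d$, where $2^d=n^{\delta+o(1)}$ and $\delta>0$. Consider the alternative that the errors have copula density $c_{\mathbf{ab},\theta}$, with $\theta=n^{t-1/2}$ and $t<1/2$. Define*

$$\kappa=\min\Big\{\Big(\delta-\frac p{2p+d_*}\Big)_+,\ \frac{\delta d_*}{2p}\Big\}.$$

*(a) If $t>\kappa$, some test has both error probabilities tending to zero, uniformly over $h,g\in\mathcal H$ and the law of $Z$. If $\delta<p/(2p+d_*)$, the same is true for any $\theta\le1$ with $\sqrt n\,\theta\to\infty$.*

*(b) If $t<\kappa$, the two worst-case error probabilities of every test have sum at least $1-o(1)$, even when $Z$ is known to be uniform.*

Theorem 4 gives a precise form to the suggestion in [Yang et al., 2025] that binary scores can yield root-$n$ inference after slow regressions. For $0<\delta<p/(2p+d_*)$ this is achieved for every $p$ and $d_*$, with no product-rate condition. The test removes a small low-frequency component from the binary scores, after which its level does not depend on the accuracy of the fits. For larger $\delta$, no procedure attains the root-$n$ rate.

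## 4 Discussion

Each estimation step in DeepBET has its own depth limit. Unknown margins begin to cost at depth $\frac12\log_2n$, and unknown regressions at depth $\frac p{2p+d_*}\log_2n$. Deeper dependence remains detectable, at the rates in Corollary 1 and Theorem 4.

Three questions remain open. We treated the two nuisances separately and do not determine the rate when both are unknown. Our matching bounds take the two depths to be equal. Finally, the searches in Algorithm 1 and in one branch of Theorem 4 take exponential time in the deep regime. We do not know whether polynomial-time tests attain the same rates.

## Appendix A. Proofs

### Technical proofs

The constant $C$ may change from line to line. It is absolute in Lemmas 1–3 and Theorem 1. We use Hoeffding's inequality and the following published results.

- [Sinkhorn, 1964]: a positive square matrix can be written as $M_{ij}=a_ib_jQ_{ij}$ with $a_i,b_j>0$ and all row and column means of $Q$ equal to one.
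- [Rio, 2009]: martingale differences satisfy $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ for $q\ge2$.
- [McDiarmid, 1989]: if changing the $l$-th of several independent variables changes $f$ by at most $c_l$, then $Ee^{\lambda(f-Ef)}\le\exp(\lambda^2\sum_lc_l^2/8)$.

The first lemma bounds a permanent. Related estimates appear in [McCullagh, 2014, Han and Niles-Weed, 2024].

**Lemma 1.** *Let $M$ be an $n\times n$ matrix with $|M_{ij}-1|\le\beta\le1/70$ and mean entry $\bar M$. Then $\operatorname{per}(M)/n!\le(1+C\beta^2)\bar M^n$.*

**Proof of Lemma 1:** Write $M_{ij}=a_ib_jQ_{ij}$ as above. The arithmetic-geometric mean inequality with weights $Q_{ij}/n^2$ gives $\prod_ia_i\prod_jb_j\le\bar M^n$. It remains to bound $\operatorname{per}(Q)/n!$.

Scaling preserves cross ratios. Hence $Q_{ij}Q_{kl}/(Q_{il}Q_{kj})$ lies in $[K^{-1},K]$, where $K=(1+\beta)^2/(1-\beta)^2\le1+5\beta$. Clearing the denominator and averaging over $k,l$ gives $K^{-1}\le Q_{ij}\le K$. So $D_{ij}=Q_{ij}-1$ has zero row and column sums, and $|D_{ij}|\le5\beta$.

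Expanding the product in the permanent gives

$$\frac{\operatorname{per}(Q)}{n!}=1+\sum_{k=1}^n\frac{T_k}{(k!)^2\binom nk},\qquad T_k=\sum_{i_1,\dots,i_k\text{ distinct}}\ \sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{l=1}^kD_{i_lj_l}.$$

The indicator that $i_1,\dots,i_k$ are distinct equals $\sum_\sigma\operatorname{sgn}(\sigma)\prod_l1\{i_l=i_{\sigma(l)}\}$, where $\sigma$ runs over the permutations of $\{1,\dots,k\}$. Insert this identity for both sets of indices. A permutation with a fixed point contributes zero, because it leaves a free row or column sum. Therefore $T_1=0$ and

$$|T_k|\le(5\beta)^ke_k^2,\qquad e_k=\sum_{\sigma\text{ without fixed points}}n^{\#\text{cycles}(\sigma)}.$$

For $0<x\le1/2$, the exponential formula gives $\sum_ke_kx^k/k!=\exp(n\sum_{j\ge2}x^j/j)\le e^{nx^2}$. Taking $x=\frac12\sqrt{k/n}$, we obtain

$$(e_k/k!)^2\le(4\sqrt e)^k(n/k)^k\le7^k\tbinom nk .$$

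Thus $\operatorname{per}(Q)/n!\le1+\sum_{k\ge2}(35\beta)^k\le1+C\beta^2$. ∎

The next lemma reduces a second moment to the overlap of two posterior draws, as is done for spiked matrices (e.g., [Perry et al., 2018]).

Under a measure $P_0$, consider two independent random elements, called the $X$-side and the $Y$-side. The $X$-side determines an observation $\mathcal X$, a vector $U$ of $n$ i.i.d. uniforms, and an event $\mathcal E_X$. The $Y$-side likewise determines $\mathcal Y$, $V$ and $\mathcal E_Y$. A prime denotes a conditionally independent copy of a side given its observation. Assume that the pairs $(V_j,V_j')$ are exchangeable conditionally on $\mathcal E_Y\cap\mathcal E_Y'$. Let $\mathcal E=\mathcal E_X\cap\mathcal E_X'\cap\mathcal E_Y\cap\mathcal E_Y'$, and put

$$L=E_0\Big[1_{\mathcal E_X\cap\mathcal E_Y}\prod_ic(U_i,V_i)\,\Big|\,\mathcal X,\mathcal Y\Big],\qquad\Omega=\frac{1_{\mathcal E}}{n^2}\sum_{i,j}\Delta(U_i,V_j)\Delta(U_i',V_j').$$

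**Lemma 2.** *Let $c=1+\Delta$ be a copula density with $|\Delta|\le\theta\le1/210$. Suppose that $\|n\Omega\|_q\le q\lambda$ for all integers $q\ge2$, where $\lambda\le1/20$. Then $E_0L^2\le1+C(\theta^2+\lambda)$.*

**Proof of Lemma 2:** Put $M_{ij}=c(U_i,V_j)c(U_i',V_j')$, so that $|M_{ij}-1|\le3\theta$. By independence of the sides and exchangeability,

$$E_0L^2=E\Big[1_{\mathcal E}\prod_iM_{ii}\Big]=E[1_{\mathcal E}\operatorname{per}(M)/n!].$$

On $\mathcal E$ we have $\bar M=1+\bar\Delta+\bar\Delta'+\Omega$, where $\bar\Delta=n^{-2}\sum_{i,j}\Delta(U_i,V_j)$ and $\bar\Delta'$ is its primed version. Lemma 1 and Hölder's inequality give

$$E_0L^2\le(1+C\theta^2)\,(Ee^{3n\bar\Delta})^{2/3}(Ee^{3n\Omega})^{1/3}.$$

The moment assumption gives $Ee^{3n\Omega}\le1+6\lambda+\sum_{q\ge2}(3e\lambda)^q\le1+C\lambda$.

For the other factor, put $k(u)=n^{-1}\sum_j\Delta(u,V_j)$. Then $\int k=0$, $|k|\le\theta$ and $n\bar\Delta=\sum_ik(U_i)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Jensen's inequality yields

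$$E[e^{3n\bar\Delta}\mid V]\le\exp\Big(9n\int k^2\Big)\le\int e^{9nk(u)^2}du .$$

Each $k(u)$ is centered and sub-Gaussian with variance proxy $\theta^2/n$. Hence $Ee^{3n\bar\Delta}\le(1-18\theta^2)^{-1/2}$. ∎

The third lemma quantifies the drift of the order statistics. Its proof uses the mixingale decomposition of [McLeish, 1975].**Lemma 3.** *Let $(U_{(i)})$ and $(U'_{(i)})$ be the order statistics of two independent uniform samples of size $n$. Let $k$ be a bounded random $m$-balanced function, independent of them. Suppose that $q\ge2$ and $\|k(u,u')\|_q\le B$ for all $u,u'$. Then, with $\ell=1+n^2/m^2$,*

$$\Big\|\frac1n\sum_ik(U_{(i)},U'_{(i)})\Big\|_q\le CB\sqrt{q\ell/n}.$$

**Proof of Lemma 3:** Put $K_i=k(U_{(i)},U'_{(i)})$, so that $\|K_i\|_q\le B$. This settles the case $q>n/4$, and we assume $q\le n/4$. By the reflection $u\mapsto1-u$, it suffices to bound the sum over $i\le n_0$ for any $n_0\le\lceil n/2\rceil$.

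Let $\mathcal F_j$ be generated by $k$ and the first $j$ order statistics of both samples. Set $\mathcal F_j=\mathcal F_0$ for $j<0$, and $U_{(0)}=0$.

*Step 1: Loss of phase.* Let $1\le t\le i\le n_0$. Given $\mathcal F_{i-t}$, the variable $U_{(i)}$ is distributed as

$$U_{(i-t)}+(1-U_{(i-t)})\,\mathrm{Beta}(t,n+1-i).$$

Since $t\le n+1-i$, Stirling's formula bounds this beta density by $Cn/\sqrt t$. The conditional density $f$ of $U_{(i)}$ is unimodal. If $\bar f$ denotes its average over each cell, then

$$\|f-\bar f\|_1\le\frac{2\sup f}m\le\frac{Cn}{m\sqrt t\,(1-U_{(i-t)})}.$$

The same holds for the conditional density $f^*$ of $U'_{(i)}$. Because $k$ is balanced,

$$E[K_i\mid\mathcal F_{i-t}]=\iint k(u,u')\,(f-\bar f)(u)\,(f^*-\bar f^*)(u')\,du\,du'.$$

For $j\le n/2$ we have

$$E(1-U_{(j)})^{-q}=\prod_{l=n+1-j}^n\frac l{l-q}\le(1+4q/n)^{n/2}\le e^{2q}.$$

Apply Minkowski's inequality to $k$ with the order statistics fixed, and then integrate over them. This gives

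$$\|E[K_i\mid\mathcal F_{i-t}]\|_q\le CB\min(1,\ell/t).\tag{1}$$

*Step 2: Summation.* Write

$$K_i=E[K_i\mid\mathcal F_0]+(K_i-E[K_i\mid\mathcal F_{i-1}])+\sum_{t=1,2,4,\dots}D_{i,t},$$

where $D_{i,t}=E[K_i\mid\mathcal F_{i-t}]-E[K_i\mid\mathcal F_{i-2t}]$ vanishes for $t\ge i$.

By (1) with $t=i$, the first terms have total norm at most $CB\sum_i\sqrt{\ell/i}\le CB\sqrt{n\ell}$. The second terms are martingale differences and contribute at most $CB\sqrt{qn}$.

For fixed $t$, the variables $D_{i,t}$ are martingale differences along each of the $t$ residue classes modulo $t$. Each class contains at most $n/t$ nonzero terms. Rio's inequality and (1) give

$$\Big\|\sum_iD_{i,t}\Big\|_q\le CB\sqrt{qnt}\,\min(1,\ell/t).$$

The sum over dyadic $t$ is at most $CB\sqrt{qn\ell}$. ∎

The last lemma reduces arbitrary tests to rank tests. This use of Ramsey's theorem follows [Diakonikolas et al., 2015].

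**Lemma 4.** *Fix $n$, a copula density $c$, a test $T$ and $\eta>0$. There are continuous margins and a rank test $T^*$ such that, with these margins, $|ET-ET^*|\le\eta$ under both independence and $c$.*

**Proof of Lemma 4:** Consider integers $s_1<\dots<s_n<t_1<\dots<t_n$ and two rank vectors $\sigma,\sigma'$. Compute the mean of $T$ when all coordinates are independent, with $\epsilon_i$ uniform on $s_{\sigma(i)}+[0,1]$ and $\nu_i$ uniform on $t_{\sigma'(i)}+[0,1]$. Round it down to a multiple of $\eta/2$. Color the set of $2n$ integers by the resulting array, indexed by $(\sigma,\sigma')$.

There are finitely many colors. For any $M\ge n$, Ramsey's theorem gives $2M$ integers all of whose $2n$-subsets have the same color. This color defines a rank test $T^*$. Let $F$ be uniform on the union of the unit intervals starting at the first $M$ integers. Define $G$ in the same way from the last $M$.

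Replacing $c$ by $1+\Delta_M$ changes the law of the sample by at most $n\|\Delta-\Delta_M\|_1$ in total variation, which tends to zero as $M\to\infty$. Under $1+\Delta_M$, and under independence, the coordinates are independent and uniform given the unit intervals that contain them. These intervals are distinct except with probability at most $n^2/M$. Taking $M$ large proves the claim. ∎

**Proof of Theorem 1:** Use Lemma 2 under independence, with $\mathcal X,\mathcal Y$ the rank vectors and $\mathcal E_X,\mathcal E_Y$ the sure events. Then $L$ is the likelihood ratio of the ranks. The copy $U'$ has the same ranks as $U$ and independent order statistics, and likewise for $V'$. So exchangeability holds, and

$$\Omega=\frac1n\sum_ik(U_{(i)},U'_{(i)}),\qquad k(u,u')=\frac1n\sum_j\Delta(u,V_{(j)})\Delta(u',V'_{(j)}).$$

For fixed $u,u'$, the function $(v,v')\mapsto\Delta(u,v)\Delta(u',v')$ is balanced and bounded by $\theta^2$. Lemma 3 gives $\|k(u,u')\|_q\le C\theta^2\sqrt{q\ell/n}$. The function $k$ is itself balanced, so a second application gives $\|n\Omega\|_q\le Cq\theta^2\ell$.

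Also $|n\Omega|\le n\theta^2$. Hence $\|n\Omega\|_q\le Cq\tau$. Since $\theta^2\le\tau\le c_0$, Lemma 2 yields $E_0L^2-1\le C_0\tau$ when $c_0$ is small enough.

The two laws of the ranks are therefore within $\frac12\sqrt{C_0\tau}$ in total variation. Lemma 4 with $\eta=\frac14\sqrt{C_0\tau}$ gives the assertion for arbitrary tests. ∎

**Proof of Theorem 2:** The procedure uses only comparisons within each coordinate, so we may take the margins to be uniform.

*Step 1: Level.* Given $\mathcal D_1$, each $S$ is an average of $n_1$ independent variables in $[-2,2]$. Under a copula density $1+\Delta$, its mean is $\iint\psi\Delta$. A one-sided deviation of size $x$ has probability at most $e^{-n_1x^2/8}$. A union bound gives level $\alpha$.

*Step 2: A good alignment.* Let the true density be $c\in\mathcal C$. Define $w$ from $z_j=\lfloor R(j/J)/b\rfloor$. Each increment $R(j/J)-R((j-1)/J)$ has mean $b^2$ and variance at most $b^2$. Thus $E|z_j-z_{j-1}-\lfloor b\rfloor|\le3$, and $P(w\notin\mathcal W)\le3\eta$.

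The difference between $R(x)$ and its linear interpolant at the points $j/J$ has mean zero and variance at most $b^2$. Rounding adds an error of at most $b$. For $|u-x|\le1/m$, it follows that

$$\|R(u)-w(x)-n_1(u-x)\|_2\le\sqrt{n_1/m}+2b .$$

Since $\theta\le2$, a large $C_\alpha$ ensures $n_1\ge m/\eta^3$. Suppose also that $|u-x|\ge\eta/m$. By Chebyshev's inequality, $R(u)-w(x)$ fails to have the sign of $u-x$ with probability at most

$$\eta^{-2}\{2m/n_1+8m^2/(n_1J)\}\le10\eta .$$

Apply this with $x$ equal to each endpoint of the cell containing $u$. As $w$ is nondecreasing, the expected fraction of any cell that receives a wrong label is at most $22\eta$. Construct $w'$ in the same way from the second coordinate.

Let $\mathcal B$ be the set of $(u,v)$ with at least one wrong label. Since $\Delta_m$ is constant on grid squares, $E\iint_{\mathcal B}|\Delta_m|\le44\eta\|\Delta\|_1$. So, with probability at least $1-358\eta\ge1-\alpha/2$, both $w$ and $w'$ lie in $\mathcal W$ and $\iint_{\mathcal B}|\Delta_m|\le\|\Delta\|_1/8$. On this event,

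$$\iint\psi\Delta\ge\|\Delta_m\|_1-2\iint_{\mathcal B}|\Delta_m|-\|\Delta-\Delta_m\|_1\ge\frac{\|\Delta\|_1}4\ge\frac\theta4 .$$

*Step 3: Power.* Counting the signs and absolute values of the centered increments gives $|\mathcal W|\le2^J2^{J+J/\eta}$. Hence $\log|\mathcal W|$ is at most a constant depending on $\alpha$ times $1+m^2/n_1$. For large $C_\alpha$, the condition on $n$ implies both $t_n\le\theta/8$ and $e^{-n_1\theta^2/512}\le\alpha/2$. The deviation bound of Step 1 completes the proof. ∎

**Proof of Corollary 1:** The upper bounds for $N$ follow from Theorem 2 with $m=2^d$. Those for $N_0$ follow from Hoeffding's inequality and a union bound.

With known margins, the uniform mixture of the sample laws of $K$ distinct interactions has $\chi^2$ divergence $\{(1+\theta^2)^n-1\}/K$ from the null, by orthogonality. Taking $K=1$ and $K=(2^d-1)^2$ gives the lower bounds for $N_0$, and $N\ge N_0$.

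Finally, an interaction with both depths equal to $d$ is $2^{d-1}$-balanced. If $\theta$ and $n\theta/2^d$ are below a small absolute constant, Theorem 1 rules out level $1/3$ together with power $2/3$. ∎

**Proof of Theorem 3:** *Step 1: Part (a).* A density in $\mathcal C_s$ with $\|\Delta\|_1\ge\theta$ is resolved at $m=\lceil C\theta^{-1/\min(s,1)}\rceil$. Theorem 2 gives the upper bound.

For the lower bound, take

$$\Delta(u,v)=3\theta\sin(2\pi mu)\sin(2\pi mv),\qquad m=\lfloor c_s\theta^{-1/s}\rfloor,\tag{2}$$

with $c_s>0$ small. Then $1+\Delta\in\mathcal C_s$ and $\|\Delta\|_1=12\theta/\pi^2\ge\theta$. Theorem 1 gives $N\gtrsim\theta^{-2}+m/\theta$.

*Step 2: Part (b) for $s\le1$.* For $s<1$, use (2) with $n^{-1/2}\ll\theta\ll n^{-s/(s+1)}$. Then $\beta_n^0\to1$, whereas $\tau\to0$ and so $\beta_n^{\rm rank}\to\alpha$.

For $s=1$, use (2) with $\theta=a/\sqrt n$ and a small fixed $a>0$. Local asymptotic normality gives $\beta_n^0\to\Phi(\Phi^{-1}(\alpha)+3a/2)$, where $\Phi$ is the standard normal distribution function. Theorem 1 gives $\beta_n^{\rm rank}\le\alpha+Ca^2+o(1)$. For small $a$ there is a positive gap.

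*Step 3: Part (b) for $s>1$.* This is Hájek's projection argument. Consider any sequence $1+\Delta_n\in\mathcal C_s$. By compactness, we may pass to a subsequence on which $\Delta_n\to\Delta_\infty$ in $C^1$ and $\sqrt n\|\Delta_n\|_2\to\lambda\in[0,\infty]$.

Suppose first that $\lambda<\infty$. Then $\Delta_\infty=0$. Under the null, the log likelihood ratio with known margins is $Q_n-\lambda^2/2+o_p(1)$, where $Q_n=\sum_i\Delta_n(U_i,V_i)$ converges in law to $N(0,\lambda^2)$.

Let $\pi$ be the permutation that matches the ranks of the $U_i$ to those of the $V_i$. Let $Q_n^*$ be $\sum_i\Delta_n(\frac i{n+1},\frac{\pi(i)}{n+1})$ minus its null mean, and put

$$e_{ij}=\Delta_n(U_{(i)},V_{(j)})-\Delta_n\Big(\frac i{n+1},\frac j{n+1}\Big).$$

Under the null, $\pi$ is uniform and independent of the order statistics. Given these, $Q_n-Q_n^*$ has mean $n^{-1}\sum_{i,j}\Delta_n(U_i,V_j)$, whose second moment is $\|\Delta_n\|_2^2\to0$. Its conditional variance is at most $\sum_{i,j}e_{ij}^2/(n-1)$ [Hoeffding, 1951], which has expectation at most $C\|\nabla\Delta_n\|_\infty^2\to0$.

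Thus $Q_n^*-Q_n\to0$ in probability under the null and, by contiguity, under the alternative. Both optimal powers converge to $\Phi(\Phi^{-1}(\alpha)+\lambda)$.

If $\lambda=\infty$ and $\Delta_\infty=0$, apply the preceding case to the first $\lfloor K^2/\|\Delta_n\|_2^2\rfloor$ observations and let $K\to\infty$. This gives $\beta_n^{\rm rank}\to1$. If $\Delta_\infty\ne0$, the same conclusion follows from Theorem 2 with fixed $m$ and an arbitrarily small level. ∎

**Proof of Theorem 4:** Put $m=2^d$ and $r=n^{-1/(2+\gamma)}=n^{-p/(2p+d_*)}$. Let $\varphi$ be the standard normal density, and put $\phi_{\mathbf a}=A^{\mathbf a}\circ\Phi$.

The primitive of $A^{\mathbf a}$ is bounded by $1/m$, and $1/\varphi$ is monotone on each half-line. A change of variables and integration by parts give, for every bounded interval $I$,

$$\Big|\int_I\phi_{\mathbf a}(x)\,dx\Big|\le\frac C{m\inf_I\varphi}.\tag{3}$$

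Steps 1 and 2 prove (a). Steps 3 to 5 prove (b).

*Step 1: Filtered scores.* Fix a small $\eta>0$, and let $\mu\le1/4$ satisfy $m\mu\ge n^\eta$. Put $I=\Phi^{-1}((\mu,2\mu])$ and $b=n^{-\eta/2}$. Within distance $2b$ of $I$ we have $\mu/C\le\varphi\le C\mu\sqrt{\log n}$, and this enlarged interval has normal probability at most $C\mu$.

Choose a smooth kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil2/\eta\rceil$. With $K_b=K(\cdot/b)/b$, define

$$\phi^\circ_{\mathbf a}=\phi_{\mathbf a}1_I-(\phi_{\mathbf a}1_I)*K_b .$$

By (3) and integration by parts, the convolution is at most $C/(m\mu b)=o(1)$ in absolute value. Taylor's theorem gives $\|\varphi-\varphi*K_b(-\cdot)\|_1\le C/n$. Consequently,

$$\sup_y|E\phi_{\mathbf a}^\circ(\epsilon+y)|\le C/n .\tag{4}$$

For bounded $y$, the probability that $\phi^\circ_{\mathbf a}(\epsilon+y)\ne0$ is at most $\mu e^{O(\sqrt{\log n})}=\mu n^{o(1)}$.

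Put $\Gamma_{\mathbf a}(y)=E\phi_{\mathbf a}^\circ(\epsilon+y)\phi_{\mathbf a}(\epsilon)$. The function $\phi_{\mathbf a}1_I$ has at most $Cm\mu$ jumps. A shift by $|y|\le b$ therefore changes its value with probability at most $Cm\mu^2|y|\sqrt{\log n}$. It follows that

$$\Gamma_{\mathbf a}(y)=\mu\{1+o(1)\}\ \text{ for }|y|\le\frac1{m\mu\log n},\qquad|\Gamma_{\mathbf a}(y)|\le\mu n^{o(1)}\ \text{ for bounded }y.\tag{5}$$

For uniformly bounded $\tilde h,\tilde g$, let $T(\tilde h,\tilde g)$ be the average of

$$\phi^\circ_{\mathbf a}(X_i-\tilde h(Z_i))\,\phi^\circ_{\mathbf b}(Y_i-\tilde g(Z_i))$$

over half of the sample. Conditioning on $Z$ and using (4), we get

$$ET=\theta\,E\big[\Gamma_{\mathbf a}((h-\tilde h)(Z))\,\Gamma_{\mathbf b}((g-\tilde g)(Z))\big]+O(n^{-2}),\qquad\operatorname{var}(T)\le\mu^2n^{-1+o(1)}.$$

The variance bound uses that the joint error density is at most $2\varphi\otimes\varphi$. Under the null, the same formulas hold with the first term of the mean absent.

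*Step 2: Two tests.* For the first test, take $\mu=\min\{1/4,n^{-\eta}/(rm)\}$. This satisfies $m\mu\ge n^\eta$ for small $\eta$.

On the other half of the sample, obtain $\hat h,\hat g$ by least squares over an $r$-net of $\mathcal H$. With normal errors, least squares over a uniformly bounded finite class $\mathcal N$ has mean squared $L^2(P_Z)$ error at most a constant times $\min_{f\in\mathcal N}\|f-h\|_\infty^2+\log(3|\mathcal N|)/n$ [Schmidt-Hieber, 2020, Lemma 4]. By (C1), this is $O(r^2)$.

By Markov's inequality, with probability tending to one, the set where either regression error exceeds $1/(m\mu\log n)$ has $P_Z$-measure at most $n^{-\eta}$. By (5), the conditional mean of $T(\hat h,\hat g)$ under the alternative is then $\theta\mu^2\{1+o(1)\}+O(n^{-2})$.

Reject when $T(\hat h,\hat g)>\theta\mu^2/2$. If $t>(\delta-1/(2+\gamma))_++\eta$, then $n\theta^2\mu^2$ grows as a positive power of $n$, and in particular $\theta\mu^2\gg n^{-2}$. Chebyshev's inequality sends both errors to zero. If $\delta<1/(2+\gamma)$, then $\mu=1/4$ for small $\eta$. Since the summands are bounded, $\sqrt n\,\theta\to\infty$ then suffices.

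For the second test, take $\mu=1/4$. Maximize $T(\tilde h,\tilde g)$ over pairs from a net of radius $1/(m\log n)$, and reject when the maximum exceeds $\theta/32$. Under the null, every pair has mean $O(n^{-2})$. Under the alternative, (5) gives a pair with mean $\theta\{1+o(1)\}/16$. The net has log-cardinality at most $n^{\gamma\delta+o(1)}$. Hoeffding's inequality and a union bound send both errors to zero when $t>\gamma\delta/2$.

Choosing the better of the two tests proves (a).

*Step 3: A prior.* If $t<0$, part (b) holds already with $h=g=0$, since $(1+\theta^2)^n\to1$. We may therefore assume $\delta>1/(2+\gamma)$. Let $Z$ be uniform, and let $Z^{[1]},Z^{[2]}$ be its first two blocks of $d_*$ coordinates.

Choose a smooth, compactly supported $\chi$ with $\sum_{k\in\mathbb Z^{d_*}}\chi(z-k)^2=1$. Put

$$a_j=2^{-j}r/\log^4n,\qquad M_j=\lceil(a_j\log^3n)^{-1/p}\rceil .$$

Let $J=O(\log n)$ be the first index with $a_J\le1/m$. Draw

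$$h(z)=\sum_{j=1}^Ja_j\sum_k\xi_{jk}\,\chi(M_jz^{[1]}-k)$$

with independent standard normal $\xi_{jk}$. Draw $g$ independently in the same way from $z^{[2]}$.

Only polynomially many coefficients matter, so with probability tending to one all satisfy $|\xi_{jk}|\le\log n$. On that event the $p$-Hölder norm of $h$ is $O(1/\log n)$. In particular, $h\in\mathcal H$ and $\|h\|_\infty\le1$.

Let $P_0$ be the null mixture. The $X$-side consists of $\xi$ and the observation $\mathcal X=(Z_i^{[1]},X_i)_{i\le n}$, with $U_i=\Phi(X_i-h(Z_i))$. Define the $Y$-side similarly. The two sides are independent under $P_0$, and the remaining coordinates of $Z$ carry no information. The alternative mixture has density $\prod_ic_{\mathbf{ab},\theta}(U_i,V_i)$ with respect to $P_0$.

Write $(h(Z_i))_i=B\xi$, and let $S_{jk}=\{i:\chi(M_jZ_i^{[1]}-k)\ne0\}$. At each level $j$, an index $i$ lies in boundedly many of these sets. With probability tending to one, $|S_{jk}|\le C(nM_j^{-d_*}+\log n)$ for all $j,k$. On this event,

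$$\|B\|_{\rm op}^2\le C\sum_ja_j^2(nM_j^{-d_*}+\log n)=o(1).$$

When $\|B\|_{\rm op}\le1$, the posterior of $\xi$ given $\mathcal X$ is normal with covariance $(I+B^TB)^{-1}\succeq I/2$. A posterior draw can then be written as $\zeta+\xi^*/\sqrt2$, where $\xi^*$ is standard normal and independent of $\zeta$.

*Step 4: The posterior overlap.* Let $h,h'$ be two independent posterior draws. Put

$$f_i(y)=\phi_{\mathbf a}(X_i-y)1\{|y|\le1\},\qquad\rho=\frac1n\sum_if_i(h(Z_i))f_i(h'(Z_i)).$$

Condition on $\mathcal X$ with $\|B\|_{\rm op}\le1$, on $h'$, and on the part $\zeta$ of the first draw. Let $\rho_j$ be the conditional expectation of $\rho$ given also levels $1,\dots,j$ of $\xi^*$. Then $\rho_J=\rho$.

For $j<J$, level $j+1$ adds an $N(0,a_j^2/8)$ variable to each $h(Z_i)$. By (3) and integration by parts against this normal density, the $i$-th summand of $n\rho_j$ is bounded in absolute value by

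$$\omega_{ij}=\min\Big\{1,\frac C{a_jm\,\varphi(|X_i|+1)}\Big\}.$$

This also holds for $j=J$, where $\omega_{iJ}=1$. Thus $|\rho_0|\le W:=n^{-1}\sum_i\omega_{i0}$. Changing $\xi^*_{jk}$ changes $\rho_j$ by at most $2n^{-1}\sum_{i\in S_{jk}}\omega_{ij}$. Applying McDiarmid's bound level by level shows that $\rho-\rho_0$ is sub-Gaussian with variance proxy

$$\Sigma=\frac1{n^2}\sum_{j=1}^J\sum_k\Big(\sum_{i\in S_{jk}}\omega_{ij}\Big)^2 .$$

It remains to bound $W$ and $\Sigma$, which are functions of $\mathcal X$. When the generating $h$ has $\|h\|_\infty\le1$, we have $\omega_{ij}\le\tilde\omega_{ij}$, where $\tilde\omega_{ij}$ is defined with $|\epsilon_i|+2$ in place of $|X_i|+1$. These new weights are independent of the design. Splitting at $|\epsilon_i|=\sqrt{2\log m}$ gives $E\tilde\omega_{ij}\le n^{o(1)}/(a_jm)$.

The corresponding version of $W$ therefore has expectation at most $n^{o(1)}/(rm)$. That of $\Sigma$ has expectation at most

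$$C\sum_{j=1}^J\Big\{\frac1n+M_j^{-d_*}(E\tilde\omega_{1j})^2\Big\}\le n^{o(1)}\Big\{\frac1n+\max_j\frac{a_j^{\gamma-2}}{m^2}\Big\}\le n^{o(1)}\Big\{\frac1n+m^{-\gamma}+(rm)^{-2}\Big\}.$$

The last step uses $1/(2m)\le a_j\le r$. By Markov's inequality, there is a deterministic sequence

$$\sigma_n^2=n^{-2\min(\kappa,1/2)+o(1)}$$

such that $W^2+\Sigma\le\sigma_n^2$ with probability tending to one.

*Step 5: Conclusion.* Let $\mathcal E_X$ be the event that all $|\xi_{jk}|\le\log n$, that $\|B\|_{\rm op}\le1$, and that $W^2+\Sigma\le\sigma_n^2$. Define $\mathcal E_Y$ similarly. These events and the posteriors are symmetric in the observations, so the exchangeability assumption of Lemma 2 holds.

On $\mathcal E_X\cap\mathcal E_X'$, we have $\rho=n^{-1}\sum_iA^{\mathbf a}(U_i)A^{\mathbf a}(U_i')$. Step 4 gives $\|\rho1_{\mathcal E_X\cap\mathcal E_X'}\|_q\le C\sqrt q\,\sigma_n$. The variable $\Omega$ is $\theta^2$ times the product of this truncated overlap and its independent $Y$-side counterpart. Hence

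$$\|n\Omega\|_q\le Cq\,n\theta^2\sigma_n^2 .$$

Since $t<\min(\kappa,1/2)$, both $\theta$ and $n\theta^2\sigma_n^2$ tend to zero. Lemma 2 yields $E_0L^2\le1+o(1)$.

Each side has the same marginal law under the two mixtures. So $\mathcal E_X\cap\mathcal E_Y$ has probability tending to one under the alternative, which says that $E_0L\to1$. Therefore $E_0(L-1)^2\to0$. The untruncated likelihood ratio is at least $L$ and has mean one, so it converges to one in $L^1(P_0)$.

The two mixture laws of the data thus merge in total variation. The priors give $\mathcal H$ probability tending to one, and (b) follows. ∎
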